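# Averaging of Phase Volume with Application to Helical Source Seeking in 3D Diffusion Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the noise-free model of helical klinotaxis, in which a body swims at constant speed while a stable, perfectly adapting filter of the log-concentration modulates its curvature and torsion. We ask which filters lead the body to a source in every steady diffusion field with a bounded set of sources. The averaged system preserves volume and cannot decide this question. By averaging the phase volume to second order, we obtain two explicit numbers $k$ and $q$ that decide it for all sufficiently large helix frequencies. If $k>1$ and $q>0$, a source is reached from almost every initial state, where a nonlinear filter must start in a prescribed compact part of its basin. If $k\le1$, an open set of trajectories escapes to infinity. If $k>1$ and $q<0$, a suitable finite cluster of sources traps an open set of trajectories that never reach any of them. Only the boundary case $k>1$, $q=0$ is left open.

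## I. Introduction

The usual analysis of an oscillatory source seeker has two steps: one proves that an averaged system is asymptotically stable, and then transfers a practical form of this property to the original system. Abdelgalil, Eldesoukey and Taha [1] carried this out for filters that evolve on the time scale of the oscillation, an interaction which the framework of [2] misses. Their application is a 3D seeker that partly imitates sea urchin sperm. It requires a forward velocity that oscillates with large amplitude, and a field with a single critical point.

The standard model of the sperm cell [3]–[7] has constant speed. The cell swims along a helix, and its signalling pathway changes only the curvature and torsion. If $c$ is the logarithm of the concentration and $h$ is the helix axis, the averaged motion has the form [4], [5]

$$\dot p=wh,\qquad \dot h=w\,(k\,\nabla_\perp c+k_1\,h\times\nabla c),\qquad \nabla_\perp c=(I-hh^\top)\nabla c. \tag{1}$$

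This system preserves the measure $e^{2kc}\,dp\,dh$. For $k_1=0$ it describes light rays in a medium of index $e^{kc}$. It has no compact asymptotically stable set, so the first of the two steps is unavailable. Moreover, the field of several eggs generally has saddle points.

The analyses in [4]–[7] rest on formal expansions and simulations, mainly in linear or radial fields. Convergence proofs for constant-speed vehicles in 3D, local in [8] and nonlocal in [9], concern different control laws with two steering inputs. We know of no proof that the biological mechanism finds a source in a general diffusion field.

In this paper, we determine when it does, apart from one boundary case. The sources form an arbitrary compact set, and nothing is assumed about the critical points of the field. As an illustration, let a unit-speed path have

$$\text{torsion}=\frac{\omega}{\sqrt2},\qquad \text{curvature}=\frac{\omega}{\sqrt2}\big(1-\chi\,(c-y)\big),\qquad \dot y=\omega\,(c-y). \tag{2}$$

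In any steady diffusion field, and for all large $\omega$, this swimmer reaches a source from almost every initial state if and only if $\chi>8$. If its filter is replaced by the band-pass filter of [1], then no gain works in all diffusion fields.

The proof uses the near-identity shift of [1], but applies it to volumes. Excluding trajectories through volume expansion is the idea of Rantzer's dual Lyapunov theorem [10]. Here the filter contracts the full phase volume, so we follow slices of the state space, using cone estimates of the kind found in [11]. The traps rely on alternating-gradient focusing [12], on the control of a monodromy matrix through a Hessian (compare [13]), and on stabilization by rotation [14].

## II. Second Order Averaging of the Phase Volume

Consider the system

$$\dot p=Re_1,\qquad \dot R=\omega R\,\widehat{(a+ub)},\qquad \dot y=\omega F\big(y+Bc(p)\big),\qquad u=U\big(y+Bc(p)\big), \tag{3}$$

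where $p\in\mathbb R^3$, $R\in SO(3)$, $y,B\in\mathbb R^n$, $u\in\mathbb R$, and $\hat v$ is the matrix of $v\times\cdot\,$. The body vectors are

$$a=we_1+re_3,\qquad a_\perp=re_1-we_3,\qquad b=\nu a+\beta a_\perp,$$

with $w,r>0$, $w^2+r^2=1$ and $\nu,\beta\in\mathbb R$. For $u=0$ the path is a helix of frequency $\omega$ with axis $h=Ra$. The vector $b$ divides the steering between torsion and curvature.

**Assumption II.1.** Let $m(p)=(1+|p|^2)^{-1/2}$. Suppose that:

1. $F$ and $U$ are smooth, $F(0)=0$, $U(0)=0$, and $A=DF(0)$ is Hurwitz;
2. $c$ is smooth and $|\nabla^jc|=O(m^j)$ for $1\le j\le4$.

We choose linear coordinates in which $z^\top Az\le-2\lambda|z|^2$ with $\lambda>0$. Fix a compact neighborhood $\mathcal Z$ of the origin inside its basin of attraction for $\dot z=F(z)$. If $F$ is linear, we also allow $\mathcal Z=\mathbb R^n$. An initial state is *admissible* if $y_0+Bc(p_0)\in\mathcal Z$.

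Let $C=DU(0)$ and $G(s)=C(sI-A)^{-1}B$, and put

$$v_0=-A^{-1}B,\qquad v_1=(iI-A)^{-1}B,\qquad G_0=G(0),\qquad G_1=G(i),\qquad G_1'=G'(i),$$

$$G_2=C(iI-A)^{-1}D^2F(0)[v_0,v_1]+D^2U(0)[v_0,v_1].$$

The number $G_2$ vanishes for linear filters. Define

$$
\begin{aligned}
k&=-\frac{r\beta}{2w}\,\Im G_1,\qquad k_1=-\frac{r\beta}{2w}\,\Re G_1,\\
q_0&=\frac r2\big[(w\beta-r\nu)\,\Re G_1-w\beta\,\Im G_1'\big],\\
q_\parallel&=\frac{r^2\beta^2}{2}\big[\Re G_1\,\Im G_1-\Re(G_1G_1')\big]+wr\beta\,\Im G_2\\
&\qquad+w\beta G_0\big[2kr+r\nu\,\Re G_1'-(w\beta+r\nu)\,\Im G_1\big],\\
q_\perp&=3kq_0-\tfrac12q_\parallel,\qquad q=\min\{q_\perp,q_\parallel\}-q_0,
\end{aligned}\tag{4}
$$

and

$$Q(p,h)=q_0\,\Delta c+q_\perp|\nabla_\perp c|^2+q_\parallel\,(h\cdot\nabla c)^2. \tag{5}$$

Next, set $\varepsilon=1/\omega$, $\tau=\omega t$, $\eta=\varepsilon m(p)$, $g=(p,R)$ and $z=y+Bc(p)$. Let $X_v=(0,R\hat v)$ and $V=(Re_1,0)$. These vector fields preserve the product $dg$ of Lebesgue and Haar measure. With a prime for $d/d\tau$, system (3) becomes

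$$g'=X_a+U(z)X_b+\varepsilon V,\qquad z'=F(z)+\varepsilon B\,Vc.$$

Following [1], we introduce $\zeta=z-\Phi(g)$ with $\Phi=\varepsilon\varphi_1+\varepsilon^2\varphi_2$, where

$$(X_a-A)\varphi_1=B\,Vc,\qquad (X_a-A)\varphi_2=\tfrac12D^2F(0)[\varphi_1,\varphi_1]-u_1X_b\varphi_1-V\varphi_1, \tag{6}$$

and $u_1=C\varphi_1$. These equations are solved by $(X_a-A)^{-1}f=\int_0^\infty e^{sA}f(p,Re^{-s\hat a})\,ds$. Throughout, $K$ and the constants in $O(\cdot)$ are independent of $\varepsilon$, of time and of the solution.

**Theorem II.1.** *Under Assumption II.1, the following hold for all sufficiently small $\varepsilon$.*

1. *The set $\mathcal N=\{|\zeta|\le\eta^2\}$ is forward invariant, and every admissible solution enters it.*
2. *For a solution starting in $\mathcal N$, let $J(\tau)$ be the Jacobian of $g_0\mapsto g(\tau)$ at fixed $\zeta_0$, with respect to $dg$. Then $J>0$, and $W(\tau)=J(\tau)\,e^{2k(c(p(\tau))-c(p_0))}$ satisfies*
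$$\Big|\log W(\tau)-\varepsilon^2\int_0^\tau Q\Big|\le K\varepsilon+K\int_0^\tau\eta^3\qquad\text{for all }\tau\ge0. \tag{7}$$
3. *If two solutions in $\mathcal N$ satisfy $g^1(\tau_1)=g^2(\tau_1)$, then $\int_0^{\tau_1}|p^1-p^2|\,d\tau\le1$. If also $\zeta^1(0)=\zeta^2(0)$, they coincide.*

**Remark 1.** The proof is in Appendices A and B. The weights in (7) matter because the gradient decays at infinity: the error must remain below the second order term during arbitrarily long excursions.

## III. 3D Source Seeking in Diffusion Fields

A *diffusion field* consists of a compact set $\mathcal T$, the sources, and a function $c\in C^\infty(\mathbb R^3)$ such that the concentration $e^c$ is harmonic outside $\mathcal T$ and tends to zero at infinity.

Expansion in spherical harmonics gives $e^c=\mu/|p|+O(|p|^{-2})$ with $\mu>0$, and this expansion may be differentiated. Hence the second part of Assumption II.1 holds, and

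$$\nabla c=-p/|p|^2+O(|p|^{-2})\qquad\text{as }|p|\to\infty. \tag{8}$$

Outside $\mathcal T$ we have $\Delta c=-|\nabla c|^2$, so

$$Q=(q_\perp-q_0)\,|\nabla_\perp c|^2+(q_\parallel-q_0)\,(h\cdot\nabla c)^2\ge q\,|\nabla c|^2. \tag{9}$$

**Theorem III.1.** *Let $F$ and $U$ satisfy Assumption II.1, and fix $\mathcal Z$.*

**(a)** *Suppose $k>1$ and $q>0$. For every diffusion field there is $\omega^*$ such that, for each $\omega>\omega^*$, the solution of (3) reaches $\mathcal T$ in finite time from almost every admissible initial state.*

**(b)** *Suppose $k\le1$. For every diffusion field and all sufficiently large $\omega$, a nonempty open set of admissible initial states gives solutions that avoid $\mathcal T$ and satisfy $|p(t)|\to\infty$.*

**(c)** *Suppose $k>1$ and $q<0$. There is a diffusion field in which $\mathcal T$ is a finite union of disjoint balls with centers $p_j$, and $e^c=\sum_j\mu_j/|p-p_j|$ outside $\mathcal T$ with $\mu_j>0$, that has the following property. For all sufficiently large $\omega$, a nonempty open set of admissible initial states gives solutions whose positions remain forever in a compact set disjoint from $\mathcal T$.*

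*Proof.* Part (c) is proved in Appendix C. For the other parts, introduce the helix center $P=p+\varepsilon rRe_2$. In $\mathcal N$ we have $u=\varepsilon u_1+O(\eta^2)$ with $|u_1|\le K|\nabla c|$, and

$$h'=-u\beta Re_2,\qquad P'=\varepsilon wh+O(\varepsilon\eta). \tag{10}$$

*Part (a), Step 1: the swimmer cannot linger near critical points.* By (8), choose $\rho_0$ so that $|\nabla c|\ge m/2$ for $|p|\ge\rho_0$. Let $T_0=8(\rho_0+1)/w$. We claim that there is $\delta>0$, independent of small $\varepsilon$, such that

$$\int_{\mathcal I}|\nabla c|^2\,d\tau\ge\delta\int_{\mathcal I}m^2\,d\tau \tag{11}$$

for every solution in $\mathcal N$ and every interval $\mathcal I$ of length $T_0/\varepsilon$.

This is immediate if $|p|\ge\rho_0$ throughout $\mathcal I$. Otherwise $|p|\le\rho_0+T_0$ on $\mathcal I$, and it suffices to bound $\mathcal D=\varepsilon\int_{\mathcal I}|\nabla c|^2$ below by a positive constant. By (10) and the Cauchy–Schwarz inequality,

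$$\int_{\mathcal I}|h'|\le K\big(\sqrt{T_0\mathcal D}+T_0\varepsilon\big).$$

If $\mathcal D$ and $\varepsilon$ are below a suitable constant, this is at most $1/4$. The component of $P$ along the initial axis then increases at a rate of at least $\varepsilon w/2$. Hence $|p|<\rho_0$ on at most half of $\mathcal I$, which gives $\mathcal D\ge T_0/\big(8+8(\rho_0+T_0)^2\big)$. This proves (11).

*Step 2: expansion along unsuccessful solutions.* Since $k>1$, the function $e^{2kc}m=O(|p|^{-2k-1})$ is integrable. Choose a continuous $\varrho(p)\ge1$ that tends to infinity with $|p|$ and for which $\varrho e^{2kc}m$ is still integrable.

Consider a solution in $\mathcal N$ that never meets $\mathcal T$. Equations (7), (9) and (11) give

$$\log W(\tau)\ge(q\delta-K\varepsilon)\int_0^\tau\eta^2-K.$$

Fix any small $\varepsilon$ for which the coefficient is positive. If $\int_0^\infty\eta^2=\infty$, then $W\to\infty$. Otherwise $|p|\to\infty$, because the speed is bounded, while $W$ stays bounded away from zero. In both cases,

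$$W(\tau)\,\varrho(p(\tau))\to\infty. \tag{12}$$

*Step 3: counting volume.* Fix $\zeta_0$. Let $E$ be a bounded Borel set of points $g_0$ such that $(g_0,\zeta_0)\in\mathcal N$ and the solution never meets $\mathcal T$. For an integer $j\ge0$, the map $\phi_j:g_0\mapsto g(j)$ is injective on $E$ by Theorem II.1(3).

Define $\vartheta(\tau)=\int_0^\tau m(p)$. Both $m$ and $1/m$ are 1-Lipschitz, and $|p'|=\varepsilon$. Therefore $\vartheta\to\infty$ uniformly on $E$, and

$$\vartheta(j+1)-\vartheta(j)\le\min\{1,\,2m(p(j))\}. \tag{13}$$

Choose an integer $N$ with $\vartheta(N)>4$ on $E$. For integers $l\ge0$, put

$$E_{l,j}=\{g_0\in E:\ l\le\vartheta(j)\le l+3\}.$$

Suppose that $\phi_{j_1}(g_0^1)=\phi_{j_2}(g_0^2)$ with $g_0^i\in E_{l,j_i}$ and $j_1\le j_2$. Apply Theorem II.1(3) to the first solution and to the second one shifted by $j_2-j_1$. It gives

$$\vartheta^2(j_2-j_1)\le\vartheta^2(j_2)-\vartheta^1(j_1)+1\le4,$$

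so $j_2-j_1<N$. Thus, for fixed $l$, each point belongs to at most $N$ of the sets $\phi_j(E_{l,j})$. Changing variables in each of them, we obtain

$$\int_Ee^{2kc(p_0)}\sum_{j:\,g_0\in E_{l,j}}W(j)\,\varrho(p(j))\,m(p(j))\,dg_0\le N\int\varrho\,e^{2kc}m\,dg<\infty.$$

By (13), the indices in the sum satisfy $j\ge l$, and their weights $m(p(j))$ add up to at least one. By (12), the integrand tends to infinity everywhere on $E$ as $l\to\infty$. Fatou's lemma shows that $E$ is null.

By Fubini's theorem, the unsuccessful states in $\mathcal N$ form a null set. Every unsuccessful admissible solution lies in this set at some integer time. The flow maps are diffeomorphisms onto their images, so (a) follows.

*Part (b).* For $|p|\ge1$ let $f=h\cdot p/|p|$. In $\mathcal N$,

$$f'=\varepsilon\,(u_1X_bf+Vf)+O(\eta^2).$$

The mean of the bracket over the flow of $X_a$ is the derivative of $f$ along (1); see Appendix A. By (8), it equals $w(1-k)(1-f^2)/|p|+O(m^2)$. Let $f_1$ be the zero-mean function for which $X_af_1$ is the bracket minus its mean. Then $f_1$ and $X_bf_1$ are $O(m)$, and $Vf_1=O(m^2)$. Since $k\le1$,

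$$(f-\varepsilon f_1)'\ge-K\varepsilon m^2.$$

Start in the interior of $\mathcal N$ with $f>3/4$ and $|p_0|$ large. These states are admissible for small $\varepsilon$. As long as $f\ge1/2$, equation (10) gives $|P|'\ge\varepsilon w/4$, so that $\int\varepsilon m^2\le K/|p_0|$. Hence $f$ never falls to $1/2$, and the solution escapes without meeting $\mathcal T$. ∎

**Remark 2.** In (a), the threshold $\omega^*$ depends on the field, but not on the initial position or orientation. The exceptional set has measure zero at each fixed $\omega>\omega^*$. The conclusion is that a source is reached; we make no claim about remaining near it.

## IV. Examples

*A first order filter.* Take $w=r$ and $b=-e_3$, so that only the curvature is modulated and $\beta=-\nu=r$. Let $T\dot y=\omega(c-y)$ with $T>0$, and $u=\chi r(c-y)$. Then $G(s)=\chi rT/(1+Ts)$, and (4) gives

$$k=\frac{\chi T^2}{4(1+T^2)},\qquad q_0=\frac{k}{T(1+T^2)},\qquad q_\perp=kq_0,\qquad q_\parallel=4kq_0.$$

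If $k>1$, then $q=(k-1)q_0>0$. So $k>1$ is necessary and sufficient, in each diffusion field, for almost everywhere capture at large $\omega$. The case $T=1$ is (2).

*Filters centered at the helix frequency.* Let $w,r,b$ be arbitrary. Suppose that $G_1$ is nonzero and purely imaginary, so that $u$ is in phase or antiphase with $c$ at the helix frequency. Suppose also that the group delay $-\Re(G_1'/G_1)$ is positive. If $k>1$, then

$$q_0=w^2k\,\Re(G_1'/G_1)<0,\qquad q\le\tfrac13(2q_\perp+q_\parallel)-q_0=(2k-1)q_0<0.$$

Hence (b) or (c) applies at every gain. This includes the band-pass filter of [1], for which $G$ is a multiple of $(s+1)^{-2}$. There is no conflict with [1], where the forward velocity is also controlled.

*The averaged system does not decide the outcome.* With $w=r$ and $b=-e_3$, the linear filters

$$G(s)=\frac{\chi r}{(s+1)^2}\qquad\text{and}\qquad G(s)=\frac{\chi r\,(3s^2+2s+3)}{(s+1)^4}$$

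have the same averaged system (1), with $k=\chi/8$ and $k_1=0$. Their triples $(q_0,q_\perp,q_\parallel)$ are $-(k/2,k^2,k^2)$ and $(k/2,k^2,k^2)$. For $\chi>8$, the first falls under (c) and the second under (a).

*The Friedrich–Jülicher pathway* [4], [5]. With adaptation time $1/\omega$, relaxation time $\varsigma/\omega$, and the sensitivity written logarithmically, this pathway is (3) with

$$F(z)=\big((e^{z_2}-1-z_1)/\varsigma,\ -z_1\big),\qquad B=(0,1)^\top,\qquad U=\chi rz_1.$$

Here $G=\chi r/(\varsigma s^2+s+1)$ and $G_2=\chi r(i-\varsigma)/(1-\varsigma+i)^2$. For $\varsigma=1$ it is centered, with group delay $2$, so no gain works in all diffusion fields. As $\varsigma\to0$, $\Im G_2\to0$ and the coefficients tend to those of the first example with $T=1$. Thus (a) applies when $w=r$, $b=-e_3$, $\chi>8$ and $\varsigma$ is small enough.

## V. Conclusion

For noise-free helical klinotaxis at high frequency, two numbers determine whether a source is found in every diffusion field, except when $k>1$ and $q=0$. The number $k$ governs escape to infinity and is visible in the averaged system. The number $q$ governs trapping among the sources and appears only at second order, where it measures the expansion of phase volume.

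## Appendix A. Computation of the Averaged Divergence

**Lemma A.1.** *Let $Y=X_a+U(\Phi)X_b+\varepsilon V$, $\gamma=R^\top\nabla c$ and $H=R^\top\nabla^2c\,R$. There are functions $\psi_1$, linear in $\gamma$, and $\psi_2$, linear in $(\gamma\gamma^\top,H)$, such that*

$$\operatorname{div}Y+Y(2kc-\varepsilon\psi_1-\varepsilon^2\psi_2)=\varepsilon^2Q+O(\eta^3). \tag{14}$$

*Proof.* We have $\operatorname{div}Y=\varepsilon X_bu_1+\varepsilon^2X_bu_2+O(\eta^3)$, where $u_2=C\varphi_2+\frac12D^2U(0)[\varphi_1,\varphi_1]$. It suffices to solve

$$X_a\psi_1=X_bu_1+2kVc,\qquad X_a\psi_2=X_bu_2-u_1X_b\psi_1-V\psi_1-Q. \tag{15}$$

Write $\langle\cdot\rangle$ for the mean over the flow of $X_a$. Put

$$x=a\cdot\gamma,\quad \Gamma=(a_\perp-ie_2)\cdot\gamma,\quad H_0=a^\top Ha,\quad H_\perp=\operatorname{tr}H-H_0,\quad H_1=a^\top H(a_\perp-ie_2).$$

The functions $x=h\cdot\nabla c$, $|\Gamma|=|\nabla_\perp c|$, $H_0$ and $H_\perp$ are invariant under $X_a$, while $X_a\Gamma=i\Gamma$ and $X_aH_1=iH_1$. From $X_b\gamma=\gamma\times b$ and $V\gamma=He_1$,

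$$X_bx=\beta\,\Im\Gamma,\qquad X_b\Gamma=i\nu\Gamma-i\beta x,\qquad Vc=wx+r\,\Re\Gamma,$$

$$Vx=wH_0+r\,\Re H_1,\qquad V\Gamma=wH_1+\tfrac r2H_\perp+\text{a second harmonic}.$$

Thus $\varphi_1=wxv_0+r\,\Re(\Gamma v_1)$ and $u_1=wG_0x+r\,\Re(G_1\Gamma)$. Since $X_bh=-\beta Re_2$, $\langle(\Re\Gamma)Re_2\rangle=\frac12h\times\nabla c$ and $\langle(\Im\Gamma)Re_2\rangle=-\frac12\nabla_\perp c$, the mean of $u_1X_b+V$ acts on $(p,h)$ as system (1).

By the definition of $k$, the terms in $x$ cancel in $X_bu_1+2kVc$. The first equation of (15) is therefore solved by

$$\psi_1=\Re(\Psi\Gamma)+\alpha x,\qquad \Psi=r\nu G_1-w\beta G_0-2ikr,$$

for any real $\alpha$.

The operator $X_{a_\perp}$ shifts harmonics by $\pm1$, so only the first harmonic of $u_2$ contributes to $\langle X_bu_2\rangle$. To compute it, note that

$$X_b\varphi_1=r\beta x\,\Im v_1+\Re\big(i\Gamma(r\nu v_1-w\beta v_0)\big).$$

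By the resolvent identity, $C(iI-A)^{-1}$ sends $v_0$, $v_1$ and $\bar v_1$ to $i(G_1-G_0)$, $-G_1'$ and $-\Im G_1$. Hence, by (6), the first harmonic of $u_2$ is $\Re(P_1x\Gamma+P_2H_1)$, with

$$
\begin{aligned}
P_1&=wrG_2+wG_0\big[w\beta(G_0-G_1)+ir\nu G_1'\big]+\tfrac i2r^2\beta\,G_1(\Im G_1-G_1'),\\
P_2&=wr\big[G_1'+i(G_0-G_1)\big].
\end{aligned}
$$

Since $H$ transforms under rotations as $\gamma\gamma^\top$ does, the three required means are

$$
\begin{aligned}
\langle X_bu_2\rangle&=\beta\,\Im P_1\,\big(x^2-\tfrac12|\Gamma|^2\big)+\beta\,\Im P_2\,\big(H_0-\tfrac12H_\perp\big),\\
\langle u_1X_b\psi_1\rangle&=w\beta G_0\,\Im\Psi\;x^2-\tfrac r2\,\Im\big(\bar G_1(\nu\Psi-\alpha\beta)\big)\,|\Gamma|^2,\\
\langle V\psi_1\rangle&=\tfrac r2\,\Re\Psi\;H_\perp+\alpha wH_0.
\end{aligned}
$$

Subtract the last two from the first. The coefficient of $H_\perp$ is $-\frac12(\beta\,\Im P_2+r\,\Re\Psi)=q_0$. Choosing $\alpha w=\beta\,\Im P_2-q_0$ gives $H_0$ the same coefficient. The coefficient of $x^2$ is $\beta\,\Im P_1-w\beta G_0\,\Im\Psi=q_\parallel$. Finally, $q_\parallel$ plus twice the coefficient of $|\Gamma|^2$ equals

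$$-w\beta G_0\,\Im\Psi+r\,\Im\big(\bar G_1(\nu\Psi-\alpha\beta)\big)=-2k\,(r\,\Re\Psi+\alpha w)=6kq_0,$$

where we used $r\beta\,\Im G_1=-2kw$. So the coefficient of $|\Gamma|^2$ is $q_\perp$. The right side of the second equation in (15) thus has zero mean, and we integrate it harmonic by harmonic. ∎

## Appendix B. Volume Approximation

*Proof of Theorem II.1.* The shifted variable satisfies $\zeta'=\mathcal F(g,\zeta)$, where

$$\mathcal F=F(\Phi+\zeta)-F(\Phi)-\big[U(\Phi+\zeta)-U(\Phi)\big]X_b\Phi+\mathcal E,\qquad \mathcal E=F(\Phi)+\varepsilon B\,Vc-Y\Phi.$$

Measure derivatives in $g$ in the frame $\{m^{-1}\partial_{p_i},X_{e_i}\}$. By Assumption II.1 and (6), $\Phi$ and $X_b\Phi$ are $O(\eta)$, and $\mathcal E$ is $O(\eta^3)$, each together with its first derivatives. Therefore, for bounded $\zeta$,

$$\mathcal F(g,0)=O(\eta^3),\qquad \partial_\zeta\mathcal F=A+O(\eta+|\zeta|),\qquad \partial_g\mathcal F=O(\eta|\zeta|+\eta^3). \tag{16}$$

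*Part 1.* In a fixed small ball, (16) gives $|\zeta|'\le-\lambda|\zeta|+K\eta^3$. Every admissible solution reaches this ball for small $\varepsilon$, because $z'=F(z)+O(\varepsilon)$ uniformly in $g$. Since $|\eta'|\le\eta^2$,

$$(|\zeta|/\eta^2)'\le-\tfrac\lambda2\,|\zeta|/\eta^2+K\varepsilon.$$

This proves both entry into $\mathcal N$ and its invariance.

*Part 2.* Represent a variation of $g$ by $\xi=(m\,\delta p,\theta)$, where $\delta R=R\hat\theta$. In $\mathcal N$, the variational equations are

$$\xi'=\mathcal A\xi+\mathcal B\,\delta\zeta,\qquad \delta\zeta'=O(\eta^3)\,\xi+(A+O(\eta))\,\delta\zeta,$$

with $\mathcal A=\operatorname{diag}(0,-\hat a)+O(\eta)$ and $\mathcal B=O(1)$. The subspace $\{\delta\zeta=0\}$ evolves as a graph $\delta\zeta=\Sigma\xi$ for as long as the solution of

$$\Sigma'=(A+O(\eta))\Sigma-\Sigma\mathcal A-\Sigma\mathcal B\Sigma+O(\eta^3),\qquad\Sigma(0)=0,$$

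exists. The skew part of $\mathcal A$ does not change the Frobenius norm, so

$$|\Sigma|'\le(-2\lambda+K\varepsilon+K|\Sigma|)\,|\Sigma|+K\eta^3.$$

Arguing with $|\Sigma|/\eta^3$ as in Part 1 gives $\Sigma=O(\eta^3)$ for all time. Thus $J>0$, and Liouville's formula gives

$$(\log J)'=DU(\Phi+\zeta)\big(X_b\Phi+\Sigma(0,b)\big)=\operatorname{div}Y+O(\eta^3).$$

Also $g'=Y+O(\eta^2)X_b$, while $X_b(2kc-\varepsilon\psi_1-\varepsilon^2\psi_2)=O(\eta)$. Integrating (14) along the solution proves (7).

*Part 3.* Let $d_g=|p^1-p^2|+|R^1-R^2|$, with the Frobenius norm, and $d_\zeta=|\zeta^1-\zeta^2|$. Right multiplication by a common rotation preserves $|R^1-R^2|$. Together with (16), this gives, almost everywhere,

$$|d_g'|\le K\varepsilon d_g+Kd_\zeta,\qquad d_\zeta'\le-\lambda d_\zeta+K\varepsilon d_g.$$

Put $L=2K/\lambda$ and $f=Ld_\zeta-d_g$. For small $\varepsilon$ we obtain $f'\le-(L+1)K\varepsilon f$. Since $f(\tau_1)\ge0$, it follows that $f\ge0$ on $[0,\tau_1]$. On this interval, therefore,

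$$d_g(\tau)\le Ld_\zeta(\tau)\le Ld_\zeta(0)\,e^{-\lambda\tau/2}.$$

As $d_\zeta(0)\le2\varepsilon^2$, both assertions follow. ∎

## Appendix C. Construction of a Trap

Assume $k>1$ and $q<0$. We construct a closed orbit of (1) along which volume contracts at second order, and then share the contraction among all transverse directions.

We parametrize orbits of (1) by arclength $s$, and in the two lemmas a dot denotes $d/ds$. Variations modulo the flow direction are pairs $(\delta p,\delta h)\in h^\perp\times h^\perp$. In oriented orthonormal frames, an orbit segment thus has a $4\times4$ *transfer matrix*, determined by the 2-jet of $c$ along it. If $c$ has the same value at both ends, this matrix lies in

$$\mathcal G=Sp(4,\mathbb R)\ \text{ if }k_1=0,\qquad \mathcal G=SL(4,\mathbb R)\ \text{ if }k_1\ne0.$$

Indeed, (1) preserves $e^{2kc}\,dp\,dh$, and for $k_1=0$ it is a reparametrized geodesic flow, which preserves $d(e^{kc}h\cdot dp)$.

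Let $\mathsf J$ be the quarter turn of $\mathbb R^2$, and let $\varkappa=kI+k_1\mathsf J$. An *element* is an interval together with a smooth scalar $c_0(s)$ and a smooth traceless symmetric $2\times2$ matrix $S(s)$, both supported in its interior. In Cartesian coordinates $(s,\xi)\in\mathbb R\times\mathbb R^2$ it defines

$$c=c_0+\tfrac12\xi^\top H\xi,\qquad H=-\tfrac12(\ddot c_0+\dot c_0^2)I+\varkappa^{-1}S.$$

The matrix $\varkappa^{-1}S$ is traceless and symmetric, so $\Delta e^c=0$ on the axis. The axis is an orbit, with variational equation

$$\ddot\xi=\varkappa\,(H\xi-\dot c_0\dot\xi). \tag{17}$$

We call $\int\dot c_0^2\,ds$ the *cost* of the element.

**Lemma C.1.**

1. *Every symplectic matrix is the transfer matrix of an element of zero cost. For the identity, the length can be prescribed.*
2. *For every $M\in\mathcal G$ there are smooth families of elements, of arbitrarily small cost and with a common length within each family, whose transfer matrices parametrize a neighborhood of $M$ in $\mathcal G$ diffeomorphically.*
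3. *The identity is the transfer matrix of elements of arbitrarily large cost.*

*Proof.* Concatenation multiplies transfer matrices. Stretching an element by a factor $\rho$ divides its cost by $\rho$ and conjugates its matrix by the symplectic matrix $\operatorname{diag}(\rho^{1/2}I,\rho^{-1/2}I)$.

For $c_0=0$, equation (17) is $\ddot\xi=S\xi$. First let $S$ alternate between $\pm(\pi/2)^2\operatorname{diag}(1,-1)$ on eight unit intervals. In each coordinate, two consecutive intervals give a matrix with determinant one and trace $2\cos(\pi/2)\cosh(\pi/2)=0$. The total transfer matrix is therefore $I$.

We claim that its derivative with respect to $S$ is onto $\mathfrak{sp}(4)$. Otherwise, with $\Xi(s)$ the fundamental matrix, there is a symmetric $Z_0\ne0$ such that the upper left block of $Z=\Xi Z_0\Xi^\top$ satisfies $\int\operatorname{tr}(Z_{11}\,\delta S)=0$ for all traceless symmetric $\delta S$. Hence $Z_{11}=f(s)I$. The block equations are

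$$\dot Z_{11}=Z_{12}+Z_{12}^\top,\qquad \dot Z_{12}=Z_{22}+Z_{11}S,\qquad \dot Z_{22}=SZ_{12}+Z_{12}^\top S.$$

The first two give $Z_{12}=\frac12\dot fI+\ell\mathsf J$ with $\ell$ constant, and $Z_{22}=\frac12\ddot fI-fS$. On each unit interval, the traceless part of the third gives $\dot fS+\ell S\mathsf J=0$, so $\dot f=\ell=0$. Continuity of $Z_{22}=-fS$ at a jump of $S$ forces $f=0$. Thus $Z=0$, a contradiction.

Choose ten smooth, compactly supported variations on which the derivative is an isomorphism, and approximate $S$ in $L^1$ by a smooth, compactly supported function. The inverse function theorem yields a family of zero-cost elements whose matrices $\Pi(\sigma)$ parametrize a neighborhood of $I$ in $Sp(4,\mathbb R)$. This group is connected, so concatenation and stretching prove 1.

Let $\mathcal R$ be the semigroup of transfer matrices of all elements. If $k_1=0$, we have shown that $\mathcal R=\mathcal G$, with a parametrizing family at $I$. We now show the same for $k_1\ne0$.

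Let $\varpi$ be the standard symplectic form. The wedge product gives the 2-forms on $\mathbb R^4$ an $SL(4,\mathbb R)$-invariant inner product of signature $(3,3)$. By the classical isogeny, $Sp(4,\mathbb R)$ acts on $\varpi^\perp$ as $SO_0(2,3)$. This action is irreducible, and it is transitive on the nonzero vectors of any given square norm.

For $M\in\mathcal R$, the forms $M^*\varpi$ and $(M^{-1})^*\varpi$ have equal components along $\varpi$. Their components in $\varpi^\perp$ have equal square norms, and one vanishes only if both do. Hence some symplectic $\Pi$ satisfies $\Pi^*M^*\varpi=(M^{-1})^*\varpi$. Then $M\Pi M$ is symplectic, and $M^{-1}=\Pi M(M\Pi M)^{-1}\in\mathcal R$. So $\mathcal R$ is a group.

Next take $S=0$ and $c_0\not\equiv0$, and identify $\mathbb R^2$ with $\mathbb C$. The substitution $\xi=e^{-\varkappa c_0/2}v$ turns (17) into $\ddot v=\frac14\varkappa(\varkappa-2)\dot c_0^2\,v$. Therefore

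$$\frac d{ds}\Im(\bar v\dot v)=\tfrac12k_1(k-1)\,\dot c_0^2\,|v|^2.$$

At the endpoints, $\Im(\bar v\dot v)$ is a fixed nonzero multiple of the symplectic product of the solutions $\xi$ and $i\xi$. This product can thus change from zero to a nonzero value. So the transfer matrix does not preserve the line spanned by $\varpi$, and does not normalize $\mathfrak{sp}(4)$.

The span of the spaces $M\,\mathfrak{sp}(4)\,M^{-1}$, $M\in\mathcal R$, is invariant under $Sp(4,\mathbb R)$ and strictly contains $\mathfrak{sp}(4)$. Since $\mathfrak{sl}(4)/\mathfrak{sp}(4)\cong\varpi^\perp$ is irreducible, the span is $\mathfrak{sl}(4)$. Hence a finite product $\prod_jM_j\Pi(\sigma_j)M_j^{-1}$ is a submersion onto a neighborhood of $I$ in $\mathcal G$. Restricting its parameters gives a parametrizing family, and connectedness gives $\mathcal R=\mathcal G$.

To obtain 2, concatenate this family with an element realizing $M$, stretch the result, and undo the conjugation by zero-cost elements. To obtain 3, follow an element of positive cost by one with the inverse matrix, and shrink the result. ∎

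**Lemma C.2.** *There are finitely many points $p_j$ and smooth positive weights $\mu_j(\sigma)$, for $\sigma$ near $0\in\mathbb R^{\dim\mathcal G}$, with the following property. In the field $e^c=\sum_j\mu_j(\sigma)/|p-p_j|$, system (1) has a closed orbit, smooth in $\sigma$ and avoiding the $p_j$, on which $\oint Q\,ds<0$. Its monodromy $M(\sigma)$ is a local diffeomorphism into $\mathcal G$, with $M(0)=-I$.*

*Proof.* Take a smooth, simple, closed planar curve made of two parallel straight sides and two fixed U-turns. Near it use arclength $s$, normal distance $\xi_1$ in the plane, and height $\xi_2$. On the plane, prescribe

$$c=c_0+\gamma_1\xi_1+\tfrac12H_{11}\xi_1^2,\qquad \partial_{\xi_2}c=\gamma_2+H_{12}\xi_1, \tag{18}$$

where the coefficients depend on $s$, and $\varkappa(\gamma_1,\gamma_2)^\top$ is the curvature vector. Together with $\Delta e^c=0$ on the curve, these data determine a 2-jet for which the curve is an orbit.

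Set $c_0=H_{11}=H_{12}=0$ on the U-turns, and take the data on the straight sides from elements. By Lemma C.1(2), we can choose a family whose monodromies parametrize a neighborhood of $-I$. Zero-cost identity elements make the sides equally long. By (9),

$$\oint Q\,ds=(q_\perp-q_0)\oint(\gamma_1^2+\gamma_2^2)\,ds+(q_\parallel-q_0)\cdot\text{cost},$$

and the integral on the right is a fixed positive number. If $q_\perp<q_0$, choose the cost small. Otherwise $q_\parallel<q_0$, and we include an identity element of large cost. In both cases $\oint Q\,ds<0$.

This inequality, and the property of parametrizing a neighborhood of $-I$, survive small perturbations after recentering $\sigma$. We make two such perturbations.

First, approximate the curve and $c_0,H_{11},H_{12}$, in the $C^\infty$ topology, by data analytic in $(s,\sigma)$. The Cauchy–Kovalevskaya theorem solves $\Delta e^c=0$ with data (18) near the new curve, for $\sigma$ near the recentered origin. The curve is still an orbit. Since $1$ is not an eigenvalue of $-I$, the orbit and its monodromy persist and depend smoothly on the field. We may therefore replace the family $e^c$ by its first order Taylor polynomial in $\sigma$, which leaves $M(0)$ and $DM(0)$ unchanged. This gives an affine family of positive harmonic functions near the curve.

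Second, let $\mathcal C$ be positive and harmonic near a closed tube around the curve. Let $\mathcal U$ be the Newtonian potential of arclength on the curve, scaled so that $\mathcal U<\mathcal C$ on the boundary of the tube. Since $\mathcal U$ tends to infinity at the curve, the function equal to $\min\{\mathcal C,\mathcal U\}$ in the tube and to $\mathcal U$ outside agrees with $\mathcal C$ near the curve. It is positive and superharmonic, is harmonic outside the tube, and vanishes at infinity.

By the Riesz decomposition theorem [15], such a function is the Newtonian potential of a positive measure, here with compact support disjoint from the curve. Approximating this measure by positive point masses approximates $\mathcal C$, with any finite number of derivatives, on a fixed smaller tube. Do this at the vertices of a small simplex around $\sigma=0$, and interpolate affinely. ∎

*Proof of Theorem III.1(c).* Take the fields of Lemma C.2. Let $\mathcal T$ consist of small disjoint balls around the $p_j$, away from the orbits, and make $c$ smooth inside them. We work in a compact neighborhood of the orbit.

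Continue the recursion (6) by one order, and set $\tilde\zeta=\zeta-\varepsilon^3\varphi_3$. As in Appendix B, $|\tilde\zeta|'\le-\lambda|\tilde\zeta|+K\varepsilon^4$. Thus a bound $|\tilde\zeta|<K_1\varepsilon^4$ persists while the solution stays in the neighborhood, and then

$$g'=\tilde Y+O(\varepsilon^4),\qquad \tilde Y=X_a+U(\Phi+\varepsilon^3\varphi_3)X_b+\varepsilon V.$$

Use coordinates $x=(p,h)$ and a roll angle $\theta$, so that $X_a=\partial_\theta$. By higher order averaging [16], a near-identity change of coordinates, smooth in $(\sigma,\varepsilon)$, transforms $\tilde Y$ into a vector field $\bar Y$ independent of $\theta$, up to an error $O(\varepsilon^4)$ in $C^1$. In the new coordinates and the original time,

$$\frac{dx}{dt}=\bar X_\varepsilon(x)+O(\varepsilon^3), \tag{19}$$

where $\bar X_\varepsilon$ is polynomial in $\varepsilon$ and $\bar X_0$ is (1). The closed orbit persists for $\bar X_\varepsilon$, with monodromy $M(\sigma)\big(I+\varepsilon L(\sigma)+O(\varepsilon^2)\big)$ for a continuous matrix $L(\sigma)$.

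By (14), $\operatorname{div}\tilde Y-\varepsilon^2Q$ is the derivative of a bounded function along $\tilde Y$, up to $O(\varepsilon^3)$. The same holds for $\bar Y$, because the coordinate change adds the derivative of its log-Jacobian and alters $Q$ by $O(\varepsilon)$. Also $\operatorname{div}\bar Y=\varepsilon\operatorname{div}\bar X_\varepsilon$. Taking long-time averages above the closed orbit and applying Liouville's formula gives

$$\operatorname{tr}L(0)=\oint Q\,dt<0.$$

Let $L_{11}$ and $L_{22}$ be the diagonal $2\times2$ blocks of $L$. By rotating an orthonormal basis $n_1,n_2$ of $\mathbb R^2$, we can arrange that at $\sigma=0$

$$n_j^\top(L_{11}+L_{22})\,n_j=\tfrac12\operatorname{tr}L(0)<0,\qquad j=1,2. \tag{20}$$

Define

$$\Lambda=\begin{pmatrix}0&I\\-n_1n_1^\top-4n_2n_2^\top&0\end{pmatrix}\in\mathfrak{sp}(4).$$

Fix a small $\delta>0$ and the parameter $\sigma$ for which $M(\sigma)=-e^{\delta\Lambda}$, such that both quantities on the left of (20) remain negative. This fixes the field independently of $\omega$.

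The eigenvalues $-e^{\pm ij\delta}$, $j=1,2$, of $M(\sigma)$ are simple. Their right eigenvectors are $(n_j,\pm ij\,n_j)$, and the dual left eigenvectors are $\frac12(n_j,\,n_j/(\pm ij))$. First order perturbation theory shows that the multipliers for $\bar X_\varepsilon$ have moduli

$$1+\tfrac\varepsilon2\,n_j^\top(L_{11}+L_{22})\,n_j+O(\varepsilon^2)\le1-\delta_1\varepsilon$$

for some $\delta_1>0$ and all small $\varepsilon$.

On a transversal, measure the distance $d$ from the closed orbit of $\bar X_\varepsilon$ in the eigenbasis of its monodromy. These norms are uniformly equivalent as $\varepsilon\to0$. By (19), a solution of the original system that starts at a small distance $d$ returns at a distance of at most

$$(1-\delta_1\varepsilon)\,d+Kd^2+K\varepsilon^3.$$

For small $\varepsilon$, the conditions $d<\varepsilon^{3/2}$ and $|\tilde\zeta|<K_1\varepsilon^4$ therefore hold at every return if they hold initially. They define a nonempty, relatively open piece of a hypersurface transverse to the flow. Flowing it forward for a short time sweeps out an open set of admissible states. Their solutions remain near the closed orbit, and away from $\mathcal T$, for all time. ∎
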